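# Optimal Drifts for Fokker–Planck Dynamics on Star Graphs: A Sharp Uniqueness Threshold and Unbounded Multiplicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumari, Kenne, Djomegne and Mehra proved existence of optimal controls and first-order necessary conditions for a tracking problem governed by the Fokker–Planck equation on a star graph with absorbing ends. We determine when their results can be strengthened to uniqueness and sufficiency for all targets. The initial density is nonnegative and nonzero, and the drift satisfies $|u|\le M$.

For a control weight common to all edges, there is an exact threshold $M_*$. If $M\le M_*$, the optimality system has exactly one solution for every target and every weight. If $M>M_*$, uniqueness fails for some smooth target at every sufficiently large weight. For initial densities comparable to the ground state, $M_*$ has order $T^{-1/2}$ on short horizons, and we compute $\lim_{T\to\infty}TM_*$ explicitly.

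If the initial density vanishes on an interval, then $M_*=0$. In that case, for every horizon, every positive control bound, all positive weights and every $k$, some smooth target has at least $k$ globally optimal controls. The same holds for a generic initial density. The targets in these counterexamples are not restricted in sign or size.

**Keywords.** Bilinear optimal control, Fokker–Planck equation, metric graphs, nonuniqueness, hidden convexity.

## 1. Introduction

The Fokker–Planck equation on a metric graph describes a density that diffuses and drifts along a network. When the drift is the control, it multiplies the state, so a quadratic tracking cost need not be convex in the control.

This matters for computation. An indirect method solves the first-order optimality system, and without further information its output is only a stationary point. For star graphs, Kumari, Kenne, Djomegne and Mehra [14] derive this system and solve it by wavelet collocation. They note that optimal controls may fail to be unique [14, Remark 4.2], but do not decide whether this happens.

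One might expect a short horizon, a tight control bound or a heavy penalty to remove the difficulty for all targets at once. We show that this depends on the initial density. For some densities a short horizon or a tight bound is enough. For a density that leaves even one interval empty, none of these measures bounds the number of optimal controls.

### 1.1. Literature review

Existence and optimality conditions for drift control on Euclidean domains are studied in [4, 12]. Classical uniqueness theorems in bilinear control require a small initial state [1], or a horizon that is small relative to the data and the weight; see the account in [11]. That paper also obtains uniqueness on every horizon for scalar controls with an $L^1$ cost, when a stable system is steered to zero and the weight is large. For semilinear elliptic equations, a small adjoint state certifies global optimality [2]. All these conditions restrict the target.

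In the opposite direction, Pighin [15] constructed semilinear elliptic problems with at least two global minimizers. Christof and Hafemeyer [7] used the convexity of Chebyshev sets [13] to prove nonuniqueness for general non-affine, weakly continuous control-to-state maps. Their theorem requires a freely chosen desired *control*. As they point out, it fails when the desired control is fixed at zero, as it is in [14]; an example for the obstacle problem is [8, Corollary 5.3]. Critical points of large Morse index occur in data assimilation [9]. We know of no earlier sharp threshold, or unbounded number of global minimizers, for Fokker–Planck tracking.

We use several known ideas. The state equation is linear in density and flux, as in Benamou and Brenier [5]. In those variables the control cost is the nonconvex action of the Kipnis–Marchioro–Presutti model [6]. The passage from uniqueness to convexity follows the Chebyshev set principle of [7, 13]. Our parabolic estimates use Davies' exponential weights [10] and an entropy argument of the kind used for Harnack inequalities in [3].

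### 1.2. Problem Formulation

Let $\mathcal G$ be a star with edges $(0,l_i)$, $i=1,\dots,N$, joined at $x=0$. Put $Q_\tau=\mathcal G\times(0,\tau)$ and $Q=Q_T$. The functions $D$ and $\alpha$ take constant values $D_i>0$ and $\alpha_i>0$ on edge $i$. We minimize

$$J(\rho,u)=\frac12\int_Q|\rho-\rho^d|^2+\frac12\int_{\mathcal G}|\rho(T)-\rho^T|^2+\frac12\int_Q\alpha u^2 \tag{1.1}$$

over $\mathcal U_{ad}=\{u\in L^\infty(Q):|u|\le M\}$, where $M>0$, subject to

$$\begin{cases}\partial_t\rho_i-D_i\partial_x^2\rho_i-\partial_x(u_i\rho_i)=0,\qquad \rho_i(\cdot,0)=\rho_i^0,\\ \sum_i(D_i\partial_x\rho_i+u_i\rho_i)(0,t)=0,\qquad \rho_i(0,t)=\rho_j(0,t),\qquad \rho_i(l_i,t)=0.\end{cases} \tag{1.2}$$

This is the problem of [14] with constant symmetric bounds, as in both of its numerical examples. Throughout, we assume

$$\rho^0\in L^2(\mathcal G),\qquad \rho^0\ge0,\qquad \rho^0\ne0. \tag{1.3}$$

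A *target* is a pair $\gamma=(\rho^d,\rho^T)\in\mathbb X:=L^2(Q)\times L^2(\mathcal G)$. We fix any dense linear subspace $\mathbb Y\subset\mathbb X$. One choice is the space of smooth pairs with compact support inside the edges and, for $\rho^d$, inside $(0,T)$.

*Optimal* always means globally optimal. A control $u\in\mathcal U_{ad}$ is *stationary* if

$$\int_Q(\alpha u-\rho q_x)(w-u)\ge0\qquad\text{for all }w\in\mathcal U_{ad}, \tag{1.4}$$

where $q$ is the adjoint state of [14]. The function $\alpha u-\rho q_x$ is the gradient of the reduced cost.

### 1.3. Contribution

Our main results are the following.

- Uniqueness for all targets and sufficiency of (1.4) for all targets are each equivalent to convexity of the cost as a function of the *state* (Theorem 3.3).
- For equal weights, these properties hold for every weight exactly when $M\le M_*$. We bound $M_*$ on both sides using only the uncontrolled heat flow (Theorem 4.1). For $\rho^0$ comparable to the ground state, we find its order as $T\to0$ and its exact asymptotics as $T\to\infty$ (Theorem 4.2).
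- If $M_*=0$, the number of optimal controls is unbounded over $\mathbb Y$, for all $M$ and all weights (Theorem 5.1). This occurs, for every $T$, whenever $\rho^0$ vanishes on an interval, and for generic $\rho^0$ (Theorem 5.2).

Section 2 contains the parabolic estimates. Sections 3, 4 and 5 prove the three groups of results. Section 6 gives two examples, and Section 7 closes with open questions.

## 2. Preliminary results

### Notations

The norm $\|\cdot\|_p$ is taken on $\mathcal G$ or on $Q$, according to its argument. Let $\mathbb V$ be the space of edgewise $H^1$ functions that are continuous at the centre and vanish at the outer ends. Put $\mathbb W=L^2(0,T;\mathbb V)\cap H^1(0,T;\mathbb V^\star)$. We identify $y\in\mathbb W$ with $(y,y(T))\in\mathbb X$.

Let $A$ be the self-adjoint operator of the form $\int Df_xg_x$ on $\mathbb V$. Its first eigenvalue $\lambda_1$ is simple. The *ground state* $\phi$ is the positive normalized eigenfunction. It satisfies $\phi\asymp d$, where $d(x)=1-x/l_i$ on edge $i$. Here $\asymp$ denotes two-sided bounds with positive constants. Unless stated otherwise, constants may depend on $\mathcal G$, $D$, $M$, $\rho^0$ and an upper bound for $T$.

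For $f\in L^2(\mathcal G)$, define $\partial f\in\mathbb V^\star$ by $\langle\partial f,\varphi\rangle=-\int f\varphi_x$. Then (1.2) reads $\rho_t+A\rho=\partial(u\rho)$. We use three results of [14].

1. For $u\in\mathcal U_{ad}$, $f\in L^2(Q)$ and $y(0)\in L^2(\mathcal G)$, the equation $y_t+Ay=\partial(uy+f)$ has a unique solution in $\mathbb W$, and $\|y\|_{\mathbb W}\le C(\|y(0)\|_2+\|f\|_2)$ (Theorem 3.2 there). When $y(0)=0$ we write $y=S_uf$.
2. The control-to-state map $G:L^\infty(Q)\to\mathbb W$ is $C^1$, with $G'(u)v=S_u(vG(u))$ (Lemma 4.4 and Proposition 4.5 there).
3. Every target has an optimal control, and optimal controls are stationary (Theorems 4.1 and 4.11 there).

The state equation and its homogeneous adjoint preserve nonnegativity, as one sees by testing with negative parts.

We write $h=G(0)$ for the uncontrolled state. The relative sensitivity of the state is

$$Z_uv=\frac{G'(u)v}{G(u)},\qquad Zv=Z_0v=\frac{S_0(hv)}h.$$

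Proposition 2.4 shows that it is well defined. These operators are causal: their values on $Q_\tau$ depend only on $v|_{Q_\tau}$.

For $0<\tau\le T$, the spectral theorem and the one-dimensional Sobolev inequality give

$$\|e^{-\tau A}f\|_\infty\le C\tau^{-1/4}\|f\|_2,\qquad \|(e^{-\tau A}f)_x\|_\infty\le C\tau^{-3/4}\|f\|_2.$$

By integration and by duality, the second bound gives

$$|e^{-\tau A}f|\le C\tau^{-3/4}\|f\|_2\,d,\qquad \|e^{-\tau A}\partial f\|_2\le C\tau^{-3/4}\|f\|_1. \tag{2.1}$$

**Lemma 2.1.** *For $0<\tau\le T$, $0\le a\le b\le1$ and $p\in\{2,\infty\}$,*

$$\|e^{-\tau A}\partial f\|_\infty\le C\tau^{-3/4}\|f\|_2,\qquad \|d^{-b}e^{-\tau A}\partial(d^av)\|_p\le C\tau^{-(1+b-a)/2}\|v\|_p. \tag{2.2}$$

*Proof.* Fix $x\in\mathcal G$. Put $\omega=\exp(-\operatorname{dist}(\cdot,x)/\sqrt\tau)$ and $\beta=\omega'/\omega$, so that $|\beta|=\tau^{-1/2}$. Give $\mathbb V$ the norm $(\tau\|g'\|_2^2+\|g\|_2^2)^{1/2}$.

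The operator $\omega A\omega^{-1}$ has the form $\int D(g'-\beta g)(\varphi'+\beta\varphi)$. Hence the form of $\mathcal B=\tau\omega A\omega^{-1}+1+\max D$ is bounded and coercive, uniformly in $x$ and $\tau$. By analyticity, $e^{-\mathcal B}$ and $\mathcal Be^{-\mathcal B}$ are uniformly bounded from $\mathbb V^\star$ to $\mathbb V$. Since $\|\omega\partial f\|_{\mathbb V^\star}\le C\tau^{-1/2}\|\omega f\|_2$, the function $y=e^{-\tau A}\partial f$ satisfies

$$\|\omega y\|_2+\tau^{1/2}\|\omega y'\|_2+\tau\|\omega y''\|_2\le C\tau^{-1/2}\|\omega f\|_2.$$

On the edge containing $x$, within distance $\sqrt\tau$ of $x$, the Sobolev inequality gives $|y|+\sqrt\tau|y'|\le C\tau^{-3/4}\|\omega f\|_2$. If the outer end lies within that distance, we integrate $y'$ from it. In both cases,

$$|y(x)|\le C\tau^{-3/4}\frac{d(x)}{d(x)+\sqrt\tau}\|\omega f\|_2.$$

This proves the first estimate. For $f=d^av$, the inequality $\omega d^a\le C(d(x)+\sqrt\tau)^a\omega^{1/2}$ gives

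$$|y(x)|\le C\tau^{-3/4-(b-a)/2}d(x)^b\|\omega^{1/2}v\|_2.$$

The integral of $e^{-\operatorname{dist}(\xi,x)/\sqrt\tau}$ in either variable is at most $C\sqrt\tau$. The second estimate follows for both values of $p$. ∎

**Lemma 2.2.** *If $u\in\mathcal U_{ad}$ and $y_t+Ay=\partial(uy)$ on $(s,t)$, then $|y(t)|\le C(t-s)^{-3/4}\|y(s)\|_2\,d$.*

*Proof.* Put $\tau=(t-s)/3$ and $E=\tau^{-3/4}\|y(s)\|_2$. We apply Duhamel's formula on intervals of length $\tau$. By (2.1) and the energy estimate, the free term is always bounded by $CEd$.

The first estimate in (2.2) gives $|y|\le CE$ on $[s+\tau,t]$. The second, with $(a,b)=(0,\frac12)$, gives $|y|\le CEd^{1/2}$ on $[s+2\tau,t]$. One more application, with $(a,b)=(\frac12,1)$, finishes the proof. ∎

For lower bounds we use, on a segment $[0,L]$ of an edge, the function

$$B_L(x,t)=(\pi Dt)^{-1/2}\int_x^{2L-x}e^{-\xi^2/(4Dt)}\,d\xi.$$

It solves the heat equation, vanishes at $t=0$ and at $x=L$, and is at most $1$ at $x=0$. By comparison, every nonnegative solution $w$ of the heat equation on the segment satisfies

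$$w(x,t)\ge B_L(x,t-s)\inf_{s<t'\le t}w(0,t'). \tag{2.3}$$

**Lemma 2.3.** *We have $h\ge e^{-C/t}d$ on $Q$. If $x_0\in\operatorname{supp}\rho^0$ is not an outer end, then $\liminf_{t\to0}t\log h(x_0,t)\ge0$.*

*Proof.* Let $p_t$ be the kernel of $e^{-tA}$. Its eigenfunction expansion gives $p_t(x_0,x_0)\ge e^{-\lambda_1T}\phi(x_0)^2$. If $x_0$ is not an outer end, (2.3) therefore yields $p_t(x_0,\cdot)\ge cB_L(\cdot,t)$ on each segment of an edge that starts at $x_0$ and has length $L$. Moreover,

$$B_L(x,t)\ge c(L-x)e^{-L^2/(Dt)}.$$

Taking $x_0$ to be the centre and $L=l_i$ gives $h(0,t)\ge e^{-C/t}$. Then (2.3) with $s=t/2$ proves the first claim.

For the second, $\rho^0$ has positive mass within any distance $\delta$ of $x_0$. Taking $L=2\delta$ gives $h(x_0,t)\ge c_\delta e^{-C\delta^2/t}$ for all small $\delta$. ∎

**Proposition 2.4.** *There is $C_0\ge1$ such that, for all $u\in\mathcal U_{ad}$ and $v\in L^\infty(Q)$,*

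$$C_0^{-1}h\le G(u)\le C_0h,\qquad \|Z_uv\|_\infty\le C_0\|v\|_\infty.$$

*Proof.* Fix $t\in(0,T]$ and $0\le g\in\mathbb V$ with $\int gd=1$. Write $\rho=G(u)$. The argument has three steps.

**Step 1.** Let $\psi\ge0$ solve $-\psi_s+A\psi+u\psi_x=0$ with $\psi(t)=g$. It belongs to $H^1(0,t;L^2)\cap C([0,t];\mathbb V)$. By duality, $m=\int\rho(s)\psi(s)$ does not depend on $s$, and

$$\int g\,(S_uf)(t)=-\int_{Q_t}f\psi_x. \tag{2.4}$$

Lemma 2.2 and duality give $\|\psi(s)\|_2\le C(t-s)^{-3/4}$. The usual smoothing from $L^2$ to $\mathbb V$, obtained by testing with $A\psi$, then gives $\|\psi(s)\|_\infty\le C(t-s)^{-5/4}$.

**Step 2.** Suppose $m>0$. For $F\in C^2$ with $F(0)=0$, test the state equation with $F(\psi)$ and the backward equation with $\rho F'(\psi)$. The drift terms cancel, leaving

$$\frac d{ds}\int\rho F(\psi)=\int D\rho F''(\psi)\psi_x^2.$$

Take $F'(\xi)=\log(\xi+\varepsilon)$ and let $\varepsilon\to0$. Jensen's inequality at time $0$ yields

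$$\int_{Q_s}D\rho\frac{\psi_x^2}\psi=\Big[\int\rho\psi\log\psi\Big]_0^s\le m\log\frac{\|\psi(s)\|_\infty\|\rho^0\|_1}m.$$

Put $\Lambda=\log(C_1t^{-5/4}/m)$ and $s_j=t(1-2^{-j})$. For a large constant $C_1$, Step 1 shows that $\Lambda\ge1$ and that the right side at $s=s_{j+1}$ is at most $m(\Lambda+2j)$. The Cauchy–Schwarz inequality on each $(s_j,s_{j+1})$ gives

$$\int_{Q_t}\rho|\psi_x|\le C\sum_{j\ge0}(mt2^{-j})^{1/2}\big(m(\Lambda+2j)\big)^{1/2}\le Cm\sqrt{t\Lambda}. \tag{2.5}$$

**Step 3.** Apply this to the drifts $\theta u$, $0\le\theta\le1$. While $m(\theta)>0$, (2.4) and (2.5) give $|m'|\le Cm\sqrt{t\Lambda}$, that is, $|(\sqrt\Lambda)'|\le C\sqrt t$. By Lemma 2.3, $\Lambda(0)\le C/t$. Hence $m$ stays positive and $t\Lambda\le C$ on $[0,1]$.

It follows that $m(1)\asymp m(0)$ and that

$$\Big|\int g\,(G'(u)v)(t)\Big|\le C\|v\|_\infty\int g\rho(t).$$

The constants do not depend on $g$ or $t$, so both claims follow. ∎

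**Lemma 2.5.** *Let $u_n\in\mathcal U_{ad}$, and suppose that $u_n\to u$ and $v_n\to v$ weakly-$\star$ in $L^\infty(Q)$. Then $G(u_n)\to G(u)$ and $G'(u_n)v_n\to G'(u)v$ in $\mathbb X$, and $Z_{u_n}v_n\to Z_uv$ in $L^2(Q)$.*

*Proof.* The first two sequences are bounded in $\mathbb W$, hence relatively compact in $L^2(Q)$. We can therefore pass to the limit in their equations, and uniqueness identifies the limits.

Their fluxes are bounded in $L^\infty(0,T;L^2)$, and $\|A^{1/4}e^{-\tau A}\partial f\|_2\le C\tau^{-3/4}\|f\|_2$. By Duhamel's formula, their terminal values are bounded in the domain of $A^{1/4}$, so these also converge strongly.

Finally, $Z_{u_n}v_n$ converges in measure and is uniformly bounded by Proposition 2.4. ∎

## 3. Uniqueness and sufficiency of the first-order conditions

In this section, we regard the cost as a function on the set of states $\mathcal R=G(\mathcal U_{ad})\subset\mathbb X$.

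**Lemma 3.1.** *The set $\mathcal R$ is compact and convex. The map $G$ is a homeomorphism onto $\mathcal R$ when $\mathcal U_{ad}$ has the weak-$\star$ topology.*

*Proof.* If $\rho_j=G(u_j)$ and the $\pi_j$ are convex weights, linearity gives

$$\sum_j\pi_j\rho_j=G\Big(\frac{\sum_j\pi_j\rho_ju_j}{\sum_j\pi_j\rho_j}\Big). \tag{3.1}$$

Thus $\mathcal R$ is convex.

If $G(u)=G(w)=\rho$, then for almost every $t$ the function $(u-w)\rho$ is constant on each edge. Its modulus is at most $2M\rho$, which vanishes at the outer end, so each constant is zero. Since $\rho>0$ inside the edges, $u=w$. The remaining claims follow from Lemma 2.5 and the weak-$\star$ compactness of $\mathcal U_{ad}$. ∎

We may now define a bounded, lower semicontinuous function on $\mathcal R$ by

$$\Phi(G(u))=\frac12\|G(u)\|_{\mathbb X}^2+\frac12\int_Q\alpha u^2.$$

The set $\Sigma(\gamma)$ of optimal states for $\gamma$ consists of the minimizers of $\Phi-\langle\gamma,\cdot\rangle_{\mathbb X}$.

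Let $\rho=G(u)$, $v\in L^\infty(Q)$ and $z=Z_uv$. Adding $s$ times the linearized equation to the state equation gives

$$\rho(1+sz)=G\Big(u+\frac{sv}{1+sz}\Big) \tag{3.2}$$

whenever $1+sz$ has a positive lower bound. Every segment in $\mathcal R$ has this form. Indeed, $G(w)-\rho=S_u((w-u)G(w))$, so

$$G(w)=\rho(1+Z_uv)\qquad\text{for}\qquad v=(w-u)\frac{G(w)}\rho\in L^\infty(Q). \tag{3.3}$$

The second derivative of $\Phi$ along (3.2) at $s=0$ is

$$\mathcal H_u(v)=\|G'(u)v\|_{\mathbb X}^2+\int_Q\alpha\,(v^2-2uv\,Z_uv). \tag{3.4}$$

Neither the target nor the adjoint state appears in this expression.

**Lemma 3.2.** *Suppose that $\Sigma(\gamma)$ is finite and has affine dimension at most $k-1$ for every $\gamma\in\mathbb Y$. Let $\rho\in\mathcal R$. Among the probability measures on $\mathcal R$ with barycentre $\rho$, the integral $\int\Phi\,d\nu$ is minimized by a measure supported on at most $k$ points.*

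*Proof.* Let $P_n$ be the orthogonal projections onto increasing finite-dimensional subspaces of $\mathbb Y$ with dense union. Write $\bar\nu$ for the barycentre of $\nu$. By compactness, some probability measure $\nu_n$ on $\mathcal R$ minimizes

$$\int\Phi\,d\nu+\frac n2\|P_n(\bar\nu-\rho)\|_{\mathbb X}^2.$$

Put $\gamma_n=nP_n(\rho-\bar\nu_n)\in\mathbb Y$. Varying $\nu_n$ towards the Dirac mass at any $y\in\mathcal R$ gives

$$\Phi(y)-\langle\gamma_n,y\rangle\ge\int(\Phi-\langle\gamma_n,\cdot\rangle)\,d\nu_n.$$

Hence $\nu_n$ is concentrated on $\Sigma(\gamma_n)$, where $\Phi$ agrees with an affine function. By Carathéodory's theorem, we can reduce its support to at most $k$ points without changing $\bar\nu_n$ or $\int\Phi\,d\nu_n$.

For every $\nu'$ with barycentre $\rho$,

$$\int\Phi\,d\nu_n+\frac n2\|P_n(\bar\nu_n-\rho)\|_{\mathbb X}^2\le\int\Phi\,d\nu'.$$

Along a subsequence the $k$ points and their weights converge. The limit has barycentre $\rho$, and it is a minimizer by lower semicontinuity. ∎

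**Theorem 3.3.** *Fix $\rho^0$, $T$, $M$ and the weights $\alpha_i$. The following are equivalent.*

- (a) *Every target in $\mathbb Y$ has exactly one optimal control.*
- (b) *Every target in $\mathbb X$ has exactly one stationary control.*
- (c) *For every target in $\mathbb X$, every stationary control is optimal.*
- (d) *$\Phi$ is convex on $\mathcal R$.*
- (e) *$\mathcal H_u(v)\ge0$ for all $u\in\mathcal U_{ad}$ and $v\in L^\infty(Q)$.*

*Proof.* **Step 1: (d) and (e) are equivalent.** By (3.2)–(3.4), (e) implies (d). Conversely, if $\|u\|_\infty<M$, the controls in (3.2) are admissible for small $|s|$. So (d) gives $\mathcal H_u(v)\ge0$, and Lemma 2.5 extends this to all of $\mathcal U_{ad}$.

**Step 2: (d) implies (b) and (c).** We first show that convexity is strict. On a nontrivial segment, put $F(s)=\Phi(\rho(1+sz))$. By (3.2), $F$ extends holomorphically to a connected open set containing $[0,1]$ and the upper half-plane. As $s\to i\infty$, dominated convergence gives

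$$\frac{2F(s)}{s^2}\to\|\rho z\|_{\mathbb X}^2+\int_{\{z=0\}}\alpha v^2>0.$$

Thus $F$ is not affine on any subinterval of $[0,1]$, and (d) makes it strictly convex.

Now let $u$ be stationary and let $w\ne u$ be admissible. Since the constraints are pointwise, (1.4) gives $(\alpha u-\rho q_x)(w-u)\ge0$ almost everywhere. The initial derivative of the cost along the segment from $G(u)$ to $G(w)$ is $\int(\alpha u-\rho q_x)v$, with $v$ as in (3.3). This is nonnegative, so $w$ has strictly larger cost than $u$. Together with the existence of a stationary control, this proves (b) and (c).

**Step 3: (b) implies (a), and (a) implies (d).** The first implication holds because optimal controls exist and are stationary. Under (a), Lemma 3.2 with $k=1$ says that $\Phi(\bar\nu)\le\int\Phi\,d\nu$ for all $\nu$, which is (d).

**Step 4: (c) implies (e).** Suppose (e) fails. It also fails for the weights $\alpha/(1+s)$ when $s>0$ is small. By the previous steps, some target $\gamma$ has two optimal controls $u_1\ne u_2$ for those weights. Call the corresponding cost $\tilde J$.

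Up to a constant, the cost with weights $\alpha$ and target $(1+s)\gamma-sG(u_1)$ equals

$$(1+s)\tilde J-\frac s2\|\rho-G(u_1)\|_{\mathbb X}^2.$$

For this cost $u_1$ is stationary and $u_2$ is strictly better. Hence (c) fails. ∎

## 4. The uniqueness threshold

In this section, the weights $\alpha_i$ have a common value $\alpha$. Consider the condition

$$2\int_Quv\,Z_uv\le\int_Qv^2\qquad\text{for all }|u|\le M\text{ and }v\in L^\infty(Q). \tag{4.1}$$

By Lemma 2.5, the values $M\ge0$ that satisfy it form a closed interval containing $0$. Let $M_*$ be its supremum. For $p\in\{2,\infty\}$, put

$$K_p=\sup\{\|Zv\|_p:\ v\in L^\infty(Q),\ \|v\|_p\le1\}.$$

These numbers are positive. Proposition 2.4 gives $K_\infty<\infty$, whereas $K_2$ may be infinite.

We shall use the oscillating signs $\sigma_n(t)=\operatorname{sign}\sin(nt)$, which tend to zero weakly-$\star$.

**Theorem 4.1.** *If $M\le M_*$, then for every $\alpha>0$ and every target there is exactly one stationary control, and it is optimal.*

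*If $M>M_*$, then for every sufficiently large $\alpha$ some target in $\mathbb Y$ has at least two optimal controls, and some target in $\mathbb X$ has a stationary control that is not optimal.*

*Moreover,*

$$\frac1{3K_2+2K_\infty}\le M_*\le\frac1{K_2}. \tag{4.2}$$

*In particular, $M_*=0$ if and only if $K_2=\infty$.*

*Proof.* By (3.4), condition (4.1) implies $\mathcal H_u\ge0$ for every $\alpha$. Its failure gives $\mathcal H_u(v)<0$ for some $u,v$ and all large $\alpha$. The first two claims now follow from Theorem 3.3.

For the upper bound, assume (4.1) and fix a bounded $v$. Put $u_n=M\sigma_n$ and $v_n=v+M\sigma_nZv$. By Lemma 2.5, $Z_{u_n}v_n\to Zv$ in $L^2(Q)$. Passing to the limit in (4.1) gives

$$2M^2\|Zv\|_2^2\le\|v\|_2^2+M^2\|Zv\|_2^2.$$

Hence $MK_2\le1$.

For the lower bound, put $a=MK_2$ and $b=MK_\infty$, and assume $3a+2b\le1$. Let $r=G(u)/h$ and $z=Z_uv$. The state equation and its linearization read

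$$r=1+Z(ur),\qquad rz=Z(rv+urz). \tag{4.3}$$

The first identity gives $\|r-1\|_\infty\le b/(1-b)$, so $\sup r/\inf r\le1/(1-2b)$. The second gives $\|rz\|_2\le K_2\|rv\|_2/(1-a)$. Therefore

$$2M\|z\|_2\le\frac{2a}{(1-a)(1-2b)}\|v\|_2\le\|v\|_2,$$

which implies (4.1). ∎

To describe long horizons, put $\kappa=-\phi\phi_x$ and $|\mathcal G|=\sum_il_i$. Define $\theta\in(0,\pi/2)$ by

$$\cos\theta=\frac{\|\kappa\|_1}{|\mathcal G|^{1/2}\|\kappa\|_2}.$$

**Theorem 4.2.** *Assume $\rho^0\asymp\phi$. Then $M_*>0$ for every $T$, and $M_*\asymp T^{-1/2}$ for $0<T\le1$. Furthermore,*

$$\lim_{T\to\infty}TM_*=\mu_*:=\frac{\theta\cot\theta}{\|\kappa\|_1}. \tag{4.4}$$

*Proof.* By comparison, $h\asymp e^{-\lambda_1t}\phi$ uniformly for $t\ge0$. Write $Zv(t)=\int_0^tZ(t,s)v(s)\,ds$, where

$$Z(t,s)w=h(t)^{-1}e^{-(t-s)A}\partial(h(s)w).$$

**Step 1: bounded horizons.** By (2.2) with $a=b=1$, the norm of $Z(t,s)$ on $L^p(\mathcal G)$ is at most $C(t-s)^{-1/2}$. Hence $K_2,K_\infty\le C\sqrt T$.

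For any smooth $Y$ with compact support in an open edge times $(0,T)$,

$$S_0(Y_t-DY_{xx})=Y_x. \tag{4.5}$$

For $T\le1$, take $Y=\chi(x/\sqrt T,t/T)$ with a fixed nonzero $\chi\in C_c^\infty((0,l_1)\times(0,1))$. Since $h\asymp1$ on the support of $Y$, this gives $K_2\ge c\sqrt T$. The first two claims follow from (4.2).

**Step 2: the leading part of $Z$.** From now on $T\ge1$, and constants are independent of $T$. Let $\delta>0$ be the gap between the first two eigenvalues of $A$. Spectral decomposition and (2.1) give, uniformly on $\mathcal G$ and with $c_0=\int\rho^0\phi$,

$$h(t)=c_0e^{-\lambda_1t}\phi\,\big(1+O(e^{-\delta t})\big),$$

$$e^{-\tau A}\partial f=e^{-\lambda_1\tau}\phi\,\Big(-\int f\phi_x+O(e^{-\delta\tau}\|f\|_2)\Big)\qquad(\tau\ge1).$$

Consequently, for $t-s\ge1$,

$$Z(t,s)w=\int\kappa w+O\big((e^{-\delta s}+e^{-\delta(t-s)})\|w\|_2\big).$$

Using Step 1 for $t-s\le1$, we obtain $Z=V+R$, where

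$$Vv(t)=\int_{Q_t}\kappa v,\qquad \|V\|_{L^p\to L^p}\le CT,\qquad \|R\|_{L^\infty\to L^\infty}\le C,\qquad \|R\|_{L^2\to L^2}\le C\sqrt T.$$

**Step 3: the leading part of $Z_u$.** Fix $\mu>0$ and let $|u|\le\mu/T$. The $n$th power of the Volterra operator $V(u\,\cdot)$ has norm at most $(C\mu)^n/n!$ on $L^2$ and on $L^\infty$. The operator $R(u\,\cdot)$ has norm $O(T^{-1/2})$. So for large $T$, the operator $\mathcal L=I-Z(u\,\cdot)$ has a uniformly bounded inverse on both spaces.

Put $r_0=e^{Vu}\asymp1$ and $y_0=r_0Vv$. Differentiation in time shows that $r_0=1+V(ur_0)$ and $y_0=V(r_0v+uy_0)$. Subtracting these identities from (4.3) gives

$$\mathcal L(r-r_0)=R(ur_0),\qquad \mathcal L(rz-y_0)=Z((r-r_0)v)+R(r_0v+uy_0).$$

Hence $\|r-r_0\|_\infty\le C/T$, and then $\|Z_uv-Vv\|_2\le C\sqrt T\|v\|_2$. It follows that

$$\sup_{|u|\le\mu/T}2\int_Quv\,Z_uv=\frac{2\mu}T\int_Q|v||Vv|+O(T^{-1/2})\|v\|_2^2. \tag{4.6}$$

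**Step 4: the constant.** Rescale time to $(0,1)$. To maximize the leading term of (4.6), we may take $v$ with the sign of $\kappa$. The supremum of that term over $\|v\|_2=1$ is then $\mu\|\mathcal T\|$, where $\mathcal T$ acts on $L^2(Q_1)$ by

$$\mathcal Tw(x,t)=\int_0^t\!\!\int_{\mathcal G}|\kappa|w+|\kappa(x)|\int_t^1\!\!\int_{\mathcal G}w.$$

This operator has a symmetric nonnegative kernel. Set

$$P(t)=\|\kappa\|_2\sin(\theta t),\qquad \tilde P(t)=|\mathcal G|^{1/2}\sin(\theta(1-t)),\qquad w=P+|\kappa|\tilde P.$$

The addition formula for the sine gives $P'=\mu_*\int_{\mathcal G}|\kappa|w$ and $\tilde P'=-\mu_*\int_{\mathcal G}w$. Since $P(0)=\tilde P(1)=0$, we have $\mu_*\mathcal Tw=w$. As $w>0$, Schur's test gives $\|\mathcal T\|=1/\mu_*$.

Thus, for large $T$, condition (4.1) with $M=\mu/T$ holds if $\mu<\mu_*$ and fails if $\mu>\mu_*$. ∎

## 5. Multiplicity results

We return to arbitrary positive weights $\alpha_i$.

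**Theorem 5.1.** *Suppose $K_2=\infty$. Then for every $M>0$, all weights $\alpha_i>0$ and every integer $m$, some target in $\mathbb Y$ has at least $m$ optimal controls.*

*Proof.* Assume that the number of optimal controls is bounded on $\mathbb Y$. We shall find rapidly oscillating controls at which (3.4) is nonnegative for perturbations at early times. This will force $Z$ to be bounded.

**Step 1: $Z$ is unbounded on $L^2(Q_\tau)$ for every $\tau\in(0,T]$.** Suppose it is bounded there. Split a bounded function on $Q$ as $v_1+v_2$, supported before and after time $\tau/2$, respectively.

By Lemma 2.3 and (2.1), $h\asymp d$ for $t\ge\tau/2$. So (2.2) gives $\|Zv_2\|_2\le C_\tau\|v_2\|_2$. The function $hZv_1$ solves the homogeneous heat equation after time $\tau/2$. Apply (2.1) and average over starting times in $(\tau/2,3\tau/4)$. This gives

$$|Zv_1|\le C_\tau\|Zv_1\|_{L^2(Q_\tau)}\qquad\text{for }t\ge\tau.$$

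Hence $K_2<\infty$, contrary to the hypothesis.

**Step 2: choice of constants.** There is $C_2$ such that

$$\|G'(u)v\|_{\mathbb X}\le C_2\|v\|_2\qquad\text{if }u\in\mathcal U_{ad}\text{ and }v\text{ is supported in }Q_{T/2}. \tag{5.1}$$

Indeed, put $y=G'(u)v$. Since $G(u)$ is bounded in $C([0,T];L^2)$, (2.1) gives

$$\|y(t)\|_2\le C\int_0^t(t-s)^{-3/4}\big(\|y(s)\|_2+\|v(s)\|_2\big)\,ds.$$

Multiplying by $e^{-\lambda t}$ with $\lambda$ large and using Young's convolution inequality, we get $\|y\|_{L^2(Q)}\le C\|v\|_2$. The energy estimate gives $\|y(T)\|_2\le C\|y(t)\|_2$ for $t>T/2$. Averaging in $t$ proves (5.1).

Now define $L$, $\varepsilon$ and $\eta\in(0,1)$ by

$$L^2=\frac{8(C_2^2+2\max\alpha)}{M^2\min\alpha},\qquad \varepsilon=\min\Big\{\frac M{16},\frac1{2C_0^2L}\Big\},\qquad \frac{2MC_0^2\eta}{1-\eta}=\varepsilon.$$

**Step 3: a dominant atom.** Choose $\gamma\in\mathbb Y$ for which $\Sigma=\Sigma(\gamma)$ has the largest possible affine dimension, and call this dimension $k-1$. Lemma 3.2 applies with this $k$. Write the points of $\Sigma$ as $G(w_j)$, with $G(w_1)$ a vertex of the polytope $\operatorname{conv}\Sigma$.

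Choose $\hat\rho=\sum_j\pi_jG(w_j)$ in this polytope so that every probability measure on $\Sigma$ with barycentre $\hat\rho$ has two properties:

- (i) it gives $G(w_1)$ a mass greater than $1-\eta$;
- (ii) it charges at least $k$ points.

Such a choice exists. Property (i) holds near the vertex, by compactness. Property (ii) holds outside finitely many polytopes of smaller dimension.

Let $w_j^{\tau,n}$ equal $\frac M2\sigma_n$ on $Q_\tau$ and $w_j$ elsewhere. Put

$$\hat\rho_{\tau,n}=\sum_j\pi_jG(w_j^{\tau,n}),$$

and let $\nu_{\tau,n}$ be the minimizing measure with this barycentre given by Lemma 3.2. We claim that, for some $\tau\le T/2$ and all $n$, the measure $\nu_{\tau,n}$ has an atom of mass greater than $1-\eta$.

Otherwise there is a sequence of pairs $(\tau,n)$, with $\tau\to0$, along which all $k$ weights are at most $1-\eta$. We may assume that the $k$ points and weights converge. The controls $w_j^{\tau,n}$ tend to $w_j$ in $L^2(Q)$, so their states and costs converge. The limit measure therefore has barycentre $\hat\rho$.

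By minimality, $\int\Phi\,d\nu_{\tau,n}\le\sum_j\pi_j\Phi(G(w_j^{\tau,n}))$. By lower semicontinuity, the integral of $\Phi-\langle\gamma,\cdot\rangle$ against the limit measure is at most the minimum of that function. Hence the limit is concentrated on $\Sigma$. By (ii), its $k$ points are distinct, so each has mass at most $1-\eta$. This contradicts (i) and proves the claim.

**Step 4: the second variation at that atom.** Fix such a $\tau$, and write the dominant atom of $\nu_{\tau,n}$ as $G(u_n)$. By (3.1), the control of $\hat\rho_{\tau,n}$ equals $\frac M2\sigma_n$ on $Q_\tau$. Applying (3.1) to $\nu_{\tau,n}$ and using the injectivity of $G$, we find

$$\int G(w)\big(w-\tfrac M2\sigma_n\big)\,d\nu_{\tau,n}(G(w))=0\qquad\text{a.e. on }Q_\tau.$$

Any two states differ by a factor of at most $C_0^2$, by Proposition 2.4. The choice of $\eta$ therefore gives

$$\big|u_n-\tfrac M2\sigma_n\big|\le\varepsilon\qquad\text{on }Q_\tau. \tag{5.2}$$

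In particular, $u_n$ stays away from the control bounds on $Q_\tau$. If $v$ is bounded and supported there, (3.2) shows that $G(u_n)(1\pm sZ_{u_n}v)\in\mathcal R$ for small $s$. Splitting the atom equally between these two states preserves the barycentre, so it cannot decrease $\int\Phi\,d\nu_{\tau,n}$. Thus

$$\mathcal H_{u_n}(v)\ge0\qquad\text{for all bounded }v\text{ supported in }Q_\tau. \tag{5.3}$$

**Step 5: the contradiction.** Along a subsequence, $u_n\to u$ weakly-$\star$, and $|u|\le\varepsilon$ on $Q_\tau$. Fix a bounded $v$ supported in $Q_\tau$. Put

$$z=Z_uv,\qquad v_n=v+\tfrac M2\sigma_nz\mathbf 1_{Q_\tau}.$$

By Lemma 2.5, $Z_{u_n}v_n\to z$ in $L^2(Q)$ and $G'(u_n)v_n\to G'(u)v$ in $\mathbb X$. Insert $v_n$ in (5.3), and use (5.1) and (5.2). In the limit,

$$\begin{aligned}0&\le C_2^2\|v\|_2^2+\int_{Q_\tau}\alpha\Big(v^2-\frac{M^2}4z^2+2\varepsilon\big(|v|+\tfrac M2|z|\big)|z|\Big)\\&\le C_2^2\|v\|_2^2+\int_{Q_\tau}\alpha\Big(2v^2-\frac{M^2}8z^2\Big).\end{aligned}$$

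Hence $\|Z_uv\|_{L^2(Q_\tau)}\le L\|v\|_2$.

Finally, let $w$ be bounded and put $r=G(u)/h$. The function $y=hZw$ solves $y_t+Ay=\partial(uy+h(w-uZw))$, which means that

$$Zw=r\,Z_u\big(r^{-1}(w-uZw)\big).$$

By causality, with norms taken in $L^2(Q_\tau)$,

$$\|Zw\|\le C_0^2L(\|w\|+\varepsilon\|Zw\|)\le C_0^2L\|w\|+\tfrac12\|Zw\|.$$

The norm $\|Zw\|$ is finite by Proposition 2.4. So $Z$ is bounded on $L^2(Q_\tau)$, which contradicts Step 1. ∎

It remains to find initial densities with $K_2=\infty$. At small times, mass enters an empty interval along rays in the $(x,t)$-plane that start from one point. We exploit the fact that a point in the plane has zero capacity.

**Theorem 5.2.** *If $\rho^0$ satisfies (1.3) and vanishes on a nonempty open interval of some edge, then $K_2=\infty$ for every $T>0$. Moreover, the densities with $K_2=\infty$ form a dense $G_\delta$ subset of the set (1.3), with the $L^2$ topology.*

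*Proof.* Choose a point of the empty interval and a nearest point $x_0$ of $\operatorname{supp}\rho^0$. The support has no isolated points, so $x_0$ is not an outer end. The density vanishes on a segment of an edge starting at $x_0$.

Parametrize this segment by the distance $x\in(0,4b)$ from $x_0$, and write $D$ for its diffusivity. If this reverses the orientation of the edge, only the sign of $Zv$ changes below.

**Step 1: the uncontrolled state.** Since $h\le Ct^{-1/4}$, we can compare $h$ on the segment with $Ct^{-1/2}\big(e^{-x^2/(4Dt)}+e^{-(4b-x)^2/(4Dt)}\big)$. This gives

$$h(x,t)\le Ct^{-1/2}e^{-x^2/(4Dt)}\qquad(0\le x\le2b). \tag{5.4}$$

For a lower bound, apply (2.3) with $L=4b$ and $s=\delta t$, use Lemma 2.3, and let $t\to0$ and then $\delta\to0$. Together with (5.4), this gives the Varadhan-type limit

$$4Dt\log h(x,t)\to-x^2\qquad\text{uniformly on }[0,2b]. \tag{5.5}$$

Thus $\ell^\varepsilon(x,s)=\varepsilon\log h(x,\varepsilon s)$ tends to $\ell=-x^2/(4Ds)$ locally uniformly on $\Omega=(0,2b)\times(0,\infty)$. By the heat equation,

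$$D(\ell_x^\varepsilon)^2=\ell^\varepsilon_s-\varepsilon D\ell^\varepsilon_{xx}\longrightarrow\ell_s=D\ell_x^2$$

in distributions. Hence $\ell^\varepsilon_x$ is bounded in $L^2_{\rm loc}(\Omega)$ and converges weakly to $\ell_x=-x/(2Ds)$. The convergence of the squares makes this convergence strong.

**Step 2: a limiting inequality.** Fix $\chi\in C_c^\infty(\Omega)$, and apply (4.5) to $Y=\varepsilon\chi(x,t/\varepsilon)h(x,t)$. Put $v=(Y_t-DY_{xx})/h$, which is bounded. In the variables $(x,s)=(x,t/\varepsilon)$, we have the $L^2$ limits

$$v=\chi_s-\varepsilon D\chi_{xx}-2D\ell_x^\varepsilon\chi_x\to\chi_s+\frac xs\chi_x,\qquad Zv=\varepsilon\chi_x+\ell_x^\varepsilon\chi\to-\frac{x\chi}{2Ds}.$$

The part of $v$ in $\{x>b\}$ has a negligible effect on $\operatorname{supp}Y\cap\{x<b/2\}$. Indeed, $t\asymp\varepsilon$ on the support of $Y$, so (5.4) and the energy estimate give

$$\|S_0(hv\mathbf 1_{x>b})(t)\|_2\le C\varepsilon^{-1/2}e^{-b^2/(4Dt)}\|v\|_2.$$

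By (5.5), $h\ge e^{-b^2/(8Dt)}$ for $x<b/2$ and small $t$. So $Z(v\mathbf 1_{x>b})$ has $L^2$ norm $O(e^{-c/\varepsilon})$ on that set.

Suppose $K_2<\infty$. Apply this bound to $v\mathbf 1_{x<b}$, divide by $\sqrt\varepsilon$ and let $\varepsilon\to0$. We obtain

$$\iint_{x<b/2}\Big(\frac{x\chi}{2Ds}\Big)^2dx\,ds\le K_2^2\iint_{x<b}\Big(\chi_s+\frac xs\chi_x\Big)^2dx\,ds. \tag{5.6}$$

**Step 3: failure of (5.6).** Take $\chi=\zeta(x)\vartheta(s/x)$ with $\zeta\in C_c^\infty(0,2b)$ and $0\ne\vartheta\in C_c^\infty(1,2)$. Then $\chi_s+\frac xs\chi_x=\frac xs\zeta'\vartheta$, and (5.6) becomes

$$\int_0^{b/2}x\zeta^2\,dx\le4D^2K_2^2\int_0^bx(\zeta')^2\,dx.$$

Let $\zeta_0$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Choose $\zeta(x)=\zeta_0(n^{-1}\log(b/x))$ on $(0,b]$, and cut it off smoothly in $(b,2b)$. As $n\to\infty$, the left side tends to $b^2/8$ and the right side is $O(1/n)$. Hence $K_2=\infty$.

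**Step 4: genericity.** For fixed bounded $v$, both $h$ and $S_0(hv)$ depend continuously on $\rho^0$ in $L^2(Q)$. By Fatou's lemma, $\|Zv\|_2$ is lower semicontinuous in $\rho^0$, and so is $K_2$. Thus $\{K_2=\infty\}$ is a $G_\delta$ set. It is dense because any density can be set to zero on an arbitrarily short interval. ∎

## 6. Examples

**Example 6.1.** Take $N=3$ and $l_i=D_i=\alpha_i=T=M=1$, the parameters of the first numerical example in [14]. Start from the probability density

$$\rho_1^0(x)=2\sin^2(\pi x),\qquad \rho_2^0=\rho_3^0=0.$$

By Theorems 5.1 and 5.2, for every $k$ some smooth target has at least $k$ optimal controls. The optimality system then has at least $k$ solutions. The same statement holds however small we make $T$ and $M$, and however large we make the weights. Since $\mathbb Y$ is any dense subspace, the target can also be a finite expansion in the shifted Legendre scaling functions of [14].

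**Example 6.2.** Take $N$ edges with a common length $l$, a common diffusivity and a common weight, and let $\rho^0\asymp\phi$. Then $\phi=\sqrt{2/(Nl)}\cos(\pi x/2l)$, and

$$\kappa=\frac\pi{2Nl^2}\sin\frac{\pi x}l,\qquad \|\kappa\|_1=\frac1l,\qquad \cos\theta=\frac{\sqrt8}\pi.$$

Theorem 4.2 gives

$$\lim_{T\to\infty}\frac{TM_*}l=\frac{\arctan\sqrt{\pi^2/8-1}}{\sqrt{\pi^2/8-1}}\approx0.9315.$$

The product $MT$ is the greatest distance that the drift alone can carry a particle. On long horizons, uniqueness for all targets and weights is therefore lost when this distance passes about $93\%$ of an edge. The limit depends on neither the diffusivity nor the number of edges.

## 7. Conclusion

For bounds $|u|\le M$ and an initial density satisfying (1.3), exactly one of two alternatives holds. If $Z$ is bounded on $L^2(Q)$, the results of [14] improve to uniqueness and sufficiency, for all targets and all common weights, precisely up to a positive threshold $M_*$. If $Z$ is unbounded, no choice of control bound or weights limits the number of optimal controls uniformly in the target. The second alternative is generic, and it holds on every horizon when the density has an empty interval.

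Two questions remain open. Our counterexample targets come from an existence argument that controls neither their sign nor their size, and we do not know when they can be probability densities. When $0<M_*<M$ and the weight is large, we obtain two optimal controls, but we do not know whether their number is also unbounded.

## References

1. A. Addou and A. Benbrik, Existence and uniqueness of optimal control for a distributed-parameter bilinear system, *J. Dynam. Control Systems* 8 (2002).
2. A. Ahmad Ali, K. Deckelnick and M. Hinze, Global minima for semilinear optimal control problems, arXiv:1503.07086.
3. M. Arnaudon, A. Thalmaier and F.-Y. Wang, Gradient estimates and Harnack inequalities on non-compact Riemannian manifolds, *Stochastic Process. Appl.* 119 (2009).
4. M. S. Aronna and F. Tröltzsch, First and second order optimality conditions for the control of Fokker–Planck equations, arXiv:2002.03988.
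5. J.-D. Benamou and Y. Brenier, A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem, *Numer. Math.* 84 (2000).
6. L. Bertini, D. Gabrielli and J. L. Lebowitz, Large deviations for a stochastic model of heat flow, arXiv:cond-mat/0501681.
7. C. Christof and D. Hafemeyer, On the nonuniqueness and instability of solutions of tracking-type optimal control problems, arXiv:2007.08250.
8. C. Christof and G. Wachsmuth, On second-order optimality conditions for optimal control problems governed by the obstacle problem, *Optimization* 70 (2021).
9. G. Cox, (Non)uniqueness of critical points in variational data assimilation, arXiv:1310.0707.
10. E. B. Davies, *Heat Kernels and Spectral Theory*, Cambridge University Press, 1989.
11. R. El Mezegueldy and Z. Dardour, Sparse optimal control for a class of infinite-dimensional bilinear systems: optimality conditions and uniqueness, arXiv:2611.23098.
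12. A. Fleig and R. Guglielmi, Optimal control of the Fokker–Planck equation with space-dependent controls, *J. Optim. Theory Appl.* 174 (2017).
13. V. Klee, Convexity of Chebyshev sets, *Math. Ann.* 142 (1961).
14. R. Kumari, C. Kenne, L. Djomegne and M. Mehra, Fokker–Planck dynamics on star graphs with variable drift: well-posedness, adjoint analysis, and numerical approximation, arXiv:2601.20456.
15. D. Pighin, Nonuniqueness of minimizers for semilinear optimal control problems, arXiv:2002.04485.
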